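# THE WEIGHTED JACKKNIFE FOR REGRESSION M-ESTIMATORS WITH SYMMETRIC ERRORS: SHARP LEVERAGE CONDITIONS

Claude

*Autonomous unpublished manuscript*

Wu (1986) proposed weighting subset estimates by determinants and taking confidence limits from their histogram. We determine when this works for linear contrasts, with fixed designs of any dimension $k$ and independent errors of unequal but comparable scales. Let $h$ be the largest leverage, and delete a fraction of the residual degrees of freedom bounded away from 0 and 1. We treat least squares with bounded fourth moments, and strongly convex losses with symmetric errors that have bounded densities and satisfy a Poincaré inequality. In these cases $h\to0$ alone gives asymptotic normality and a consistent histogram. Without it, no method is consistent for all contrasts. For Huber-type losses and symmetric errors with arbitrary tails, whose densities are bounded above and below on a central interval, the same conclusions hold if also $h\log k$ stays below a constant. This restriction is sharp in order. In a balanced design with $k\asymp n/\log n$, Huber's estimator can interpolate an observation whose leverage tends to zero.

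*Key words and phrases.* Weighted jackknife, jackknife percentile, M-regression, heteroscedasticity, leverage, increasing dimension, volume sampling.

**1. Introduction and summary.** The weighted jackknife of Wu (1986) was designed for unbalanced regression data. Its theory was given for variance estimation in least squares. Wu also proposed a percentile interval and outlined an extension to M-estimators. He left their study open, pointing in particular to errors that are not identically distributed.

How unbalanced may the design be, and how many parameters may it have? For least squares the natural benchmark is $h\to0$, the condition for asymptotic normality of all contrasts (Huber (1973)). For other M-estimators in arbitrary designs, the normality theorems known to us require $h$ to decrease as a power of $k$ or $n$. Huber (1981, Section 7.4) raised the possibility that $h\to0$ is enough when both the loss and the errors are symmetric.

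We answer both questions under three sets of assumptions, stated in Section 3:

- (A) least squares, with bounded fourth moments;
- (B) strongly convex losses, with symmetric errors that have bounded densities and satisfy a Poincaré inequality;
- (C) Huber-type losses, with symmetric errors whose densities are bounded above and below on a central interval.

The errors are independent and have comparable scales. The curvature of the loss is bounded and of bounded variation. The deleted fraction of the $n-k$ residual degrees of freedom stays away from 0 and 1.

Under (A) and (B), the estimator is asymptotically normal and Wu's interval is asymptotically exact whenever $h\to0$. There is no other condition on the design. Under (C) the same is true if also $h\log k\le c_0$, for a constant $c_0$. Both statements follow from a finite-sample bound (Theorem 3). Neither condition can be weakened, apart from the value of $c_0$, even if the jackknife is replaced by any other method (Theorems 4 and 5). Huber's suggestion is thus correct under (B) and incorrect for his own loss function.

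The proof has two parts. Section 3 gives a linear representation of the M-estimator, whose remainder bound under (B) does not involve the dimension. Section 4 transfers it to subsets. The difficulty there is that, when only $h\to0$ is assumed, most subsets may be singular, and the others may contain points of leverage one. The determinant weights yield an inequality (Theorem 2) that holds regardless. Section 5 combines the two parts, and Section 6 contains the negative results.

**2. Review of past work.** Consider the model

$$y_i=x_i^T\beta+e_i,\qquad i=1,\ldots,n, \tag{2.1}$$

where the fixed matrix $X=[x_1,\ldots,x_n]^T$ has rank $k<n$. The leverages are $h_i=x_i^T(X^TX)^{-1}x_i$, so that $\sum h_i=k$, and $h=\max h_i$. Let $\rho$ be even and convex with derivative $\psi$. The M-estimator $\hat\beta$ minimizes $\sum\rho(y_i-x_i^T\beta)$, or equivalently solves

$$X^T\psi(y-X\hat\beta)=0, \tag{2.2}$$

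with $\psi$ applied to each coordinate. If there are several solutions, any measurable choice is allowed. The parameter of interest is $\theta=c^T\beta$, $c\ne0$, and $\hat\theta=c^T\hat\beta$.

For a subset $s$ of size $r$, let $X_s$ consist of the rows in $s$ and let $\hat\theta_s$ be the estimate based on $s$. Wu's weights and scale factor are

$$w_s=\frac{|X_s^TX_s|}{\binom{n-k}{r-k}|X^TX|},\qquad \xi=\frac{r-k+1}{n-r}. \tag{2.3}$$

We write $P_*$ and $E_*$ for probability and expectation when $s$ is drawn with these weights and the data are held fixed. The jackknife histogram and variance estimator are

$$J(t)=P_*\{\xi^{1/2}(\hat\theta_s-\hat\theta)\le t\},\qquad v_{J,r}=\xi E_*(\hat\theta_s-\hat\theta)^2. \tag{2.4}$$

The jackknife percentile interval is

$$[\hat\theta+J^{-1}(\alpha),\ \hat\theta+J^{-1}(1-\alpha)]. \tag{2.5}$$

Shao and Wu (1987) studied $v_{J,r}$ for least squares under heteroscedasticity. Wu (1990) studied the histogram for i.i.d. samples. Bickel and Freedman (1983) and Mammen (1993) treated the least squares bootstrap in increasing dimension. The weights (2.3) are now known as volume sampling. For their use in least squares, see Avron and Boutsidis (2013), Dereziński and Warmuth (2018), Dereziński, Warmuth and Hsu (2022) and Rhee, Byun and Seo (2026).

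For M-estimators with smooth $\psi$ and i.i.d. errors, Huber (1973) proved normality when $hk^2\to0$, and Yohai and Maronna (1979) when $hk^{3/2}\to0$. Portnoy (1985) reached $(k\log n)^{3/2}/n\to0$ under further design conditions. Mammen (1989) obtained a stochastic expansion, and applied it to the residual bootstrap, when $hn^{1/3}(\log n)^{2/3}\to0$. For balanced designs these results stop near $k=n^{2/3}$. Mammen does not require symmetry, so his theorem is not contained in ours.

Other work lets $k/n$ have a positive limit and takes the design to be random (El Karoui et al. (2013); Zhou, Venkataramanan and Zou (2026)). The usual resampling methods are then inconsistent (El Karoui and Purdom (2018)). Lei, Bickel and El Karoui (2018) proved coordinatewise normality in that regime for smooth, strongly convex losses. Their design is fixed but subject to conditions that they verify for random designs. We take from them the idea of applying Poincaré-type inequalities to the derivative of an M-estimator with respect to the errors.

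**3. A representation for the M-estimator.** A one-way layout shows what to expect. Suppose there are $k$ groups of $T$ observations and $\theta$ is the sum of the group parameters. For smooth $\psi$, each group estimate has a nonlinear remainder of order $1/T$. Adding absolute values gives $k/T$, which exceeds the standard error $(k/T)^{1/2}$ once $k>T$. Under symmetry, however, the remainders have mean zero and largely cancel. We recover this cancellation for a general design by bounding the variance of the whole remainder.

Fix $K\ge1$. Throughout, the errors are independent, $\psi$ is odd, and $\psi(u)=\int_0^u\psi'$. Here $\psi'$ is a fixed function with $0\le\psi'\le K$ and total variation at most $K$. One of the following is assumed.

**(A)** $\psi(u)=u$, $Ee_i=0$, $Ee_i^2\ge1/K$ and $Ee_i^4\le K$.

**(B)** $\psi'\ge1/K$. Each $e_i$ is symmetric, has a density bounded by $K$, and satisfies the Poincaré inequality $\operatorname{Var}f(e_i)\le KEf'(e_i)^2$ for Lipschitz $f$.

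**(C)** $\psi'\ge1/K$ on $[-1/K,1/K]$, and $\psi'=0$ outside $[-b,b]$ for some $b\le K$. Each $e_i$ is symmetric and has, on $[-b-1,b+1]$, a density between $1/K$ and $K$.

For suitable $K$, condition (B) admits all symmetric log-concave errors with variances between two positive constants (Bobkov (1999)). Condition (C) includes Huber's $\psi$ and puts no restriction on the tails. In this section $C$ denotes a large constant depending only on $K$, whose value may change between occurrences.

Put $\lambda_i=E\psi'(e_i)$, $\Lambda=\operatorname{diag}(\lambda_i)$ and $\sigma_i^2=E\psi(e_i)^2$. In all three cases,

$$E\psi(e_i)=0,\qquad C^{-1}\le\lambda_i,\sigma_i^2\le C,\qquad E\psi(e_i)^4\le C. \tag{3.1}$$

Under (B), the upper moment bounds follow by applying the Poincaré inequality to truncations of $u$ and $u^2$. The other bounds follow directly from the assumptions on $\psi'$ and the densities. Define

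$$a=X(X^T\Lambda X)^{-1}c,\qquad \tau^2=\sum a_i^2\sigma_i^2,\qquad R=\hat\theta-\theta-\sum a_i\psi(e_i). \tag{3.2}$$

Thus $\tau^2$ is the usual sandwich variance. Under (A), $R=0$.

**THEOREM 1.** *Let $X$ be any design of full column rank.*

(i) *Under* (B), $ER^2\le C\sum a_i^2h_i^{1/3}$.

(ii) *Under* (C), *put $\pi=k\exp\{-1/(Ch)\}$. There is an event $A$, with $P(A^c)\le C\pi$, on which* (2.2) *has a unique solution, and*

$$E(R^21_A)\le C\Big(\sum a_i^2h_i^{1/3}+\pi\|a\|^2\Big).$$

By reparametrization we may take $X^TX=I$ and $\beta=0$. Then $\|x_i\|^2=h_i$. Both parts of the theorem come from the following lemma.

**LEMMA 1.** *Let the $e_i$ be independent and symmetric, with densities bounded by $K$, Poincaré constants at most $L$, and $\lambda_i>0$. Let $\zeta:\mathbb R^n\to\mathbb R^k$ be odd and $L$-Lipschitz, and put $D(v)=\operatorname{diag}\{\psi'(v_i-x_i^T\zeta(v))\}$. Suppose that on an open set $\mathcal U$,*

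$$X^T\psi(v-X\zeta(v))=0,\qquad X^TD(v)X\succeq L^{-1}I. \tag{3.3}$$

*Then $f(v)=c^T\zeta(v)-\sum a_i\psi(v_i)$ satisfies*

$$Ef(e)^2\le C_{K,L}\Big(\sum a_i^2h_i^{1/3}+\|a\|^2P(e\notin\mathcal U)\Big).$$

**PROOF.** The Poincaré inequality extends to product measures with the same constant (Ledoux (2001)). The functions $f$ and $u_i=x_i^T\zeta$ are odd and Lipschitz, so they have mean zero. Hence

$$Ef^2\le LE\|\nabla f\|^2,\qquad Eu_i^2\le L^3h_i. \tag{3.4}$$

Since $c=X^T\Lambda a$, we have $\|c\|\le K\|a\|$. Therefore $\|\nabla f\|\le K(L+1)\|a\|$ almost everywhere, which handles the complement of $\mathcal U$.

On $\mathcal U$ we differentiate the equation in (3.3). For Lipschitz $g$, the chain rule $\nabla(\psi\circ g)=\psi'(g)\nabla g$ holds almost everywhere (Ziemer (1989), Theorem 2.1.11). The version of $\psi'$ is immaterial, because $\nabla g=0$ almost everywhere on the preimage of a null set. With $D_0=\operatorname{diag}\{\psi'(v_i)\}$, we obtain

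$$\nabla f=D\tilde a-D_0a,\qquad \tilde a=X(X^TDX)^{-1}c.$$

The vector $a$ lies in the column space of $X$, so

$$\tilde a-a=X(X^TDX)^{-1}X^T(\Lambda-D)a.$$

Writing $\nabla f=D(\tilde a-a)+(D-D_0)a$ now gives

$$\|\nabla f\|\le KL\|X^T(\Lambda-D_0)a\|+(KL+1)\|(D-D_0)a\|. \tag{3.5}$$

At $v=e$, the diagonal entries of $\Lambda-D_0$ are independent with mean zero. Thus

$$E\|X^T(\Lambda-D_0)a\|^2\le K^2\sum a_i^2h_i. \tag{3.6}$$

For the other term, let $V(z)$ be the variation of $\psi'$ on $(-\infty,z]$. If $|u_i|\le t$, then

$$|\psi'(e_i-u_i)-\psi'(e_i)|\le V(e_i+t)-V(e_i-t).$$

The right side has expectation at most $2K^2t$, since both the density and the total variation are at most $K$. By (3.4) and Chebyshev's inequality,

$$E\{\psi'(e_i-u_i)-\psi'(e_i)\}^2\le2K^3t+K^2L^3h_i/t^2.$$

Take $t=h_i^{1/3}$; if $h_i=0$, the left side is zero. Together with (3.4)–(3.6) and $h_i\le h_i^{1/3}$, this proves the lemma. □

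We also use the matrix Chernoff inequality (Tropp (2012)) in the following form. If $X^TX=I$ and the $\chi_i$ are independent indicators with $E\chi_i\ge\mu$, then

$$P\Big\{\lambda_{\min}\Big(\sum\chi_ix_ix_i^T\Big)\le\mu/2\Big\}\le k\exp\{-\mu/(8h)\}. \tag{3.7}$$

**PROOF OF THEOREM 1.** (i) The solution $\hat\beta(e)$ is unique and odd in $e$. Subtracting the equations (2.2) for two error vectors gives

$$\hat\beta(e)-\hat\beta(e')=(X^TDX)^{-1}X^TD(e-e'), \tag{3.8}$$

where $D$ is a diagonal matrix of difference quotients of $\psi$, all in $[1/K,K]$. Thus $\hat\beta$ is $K^2$-Lipschitz, and Lemma 1 applies with $\mathcal U=\mathbb R^n$.

(ii) *Step 1: replacing the tails.* Let $\bar e_i=e_i$ if $|e_i|\le b+1$. Otherwise let $\bar e_i$ have the sign of $e_i$, and draw $|\bar e_i|$ independently and uniformly from

$$[\,b+1,\ b+1+P(|e_i|>b+1)/(2K)\,].$$

Then $\bar e_i$ has a symmetric density between $1/K$ and $K$ on its support, which is an interval. By the quantile transformation, it is distributed as a $K$-Lipschitz function of a standard normal variable. The Gaussian Poincaré and concentration inequalities (Ledoux (2001)) therefore show that $\bar e$ has Poincaré constant at most $K^2$, and that

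$$P\{|g(\bar e)|\ge t\}\le2\exp\{-t^2/(2K^2\ell^2)\} \tag{3.9}$$

for every odd $\ell$-Lipschitz $g$. Also $\psi'(\bar e_i)=\psi'(e_i)$, and $\psi(\bar e_i-u)=\psi(e_i-u)$ for $|u|\le1$.

*Step 2: an auxiliary equation.* Put $t_0=1/(2K)$. Let $\kappa(u)$ be $u$ truncated to $[-t_0,t_0]$, and define

$$\gamma(z,u)=\psi(z-\kappa(u))-(u-\kappa(u)).$$

This function is jointly odd, $K$-Lipschitz in $z$ and nonincreasing in $u$. If $|z|<t_0$, it decreases in $u$ at rate at least $1/K$ everywhere. Let

$$\mathcal G=\Big\{v:\ \lambda_{\min}\Big(\sum_{|v_i|<t_0}x_ix_i^T\Big)>\frac1{2K^2}\Big\}.$$

The set $\mathcal G$ is open and symmetric. Since $P(|\bar e_i|<t_0)\ge K^{-2}$, (3.7) gives

$$P(\bar e\notin\mathcal G)\le k\exp\{-1/(8K^2h)\}. \tag{3.10}$$

For $v\in\mathcal G$, the equation $\sum x_i\gamma(v_i,x_i^T\zeta)=0$ is the stationarity condition of a strongly convex function. It has a unique solution $\zeta(v)$, which is odd in $v$. For $v,v'\in\mathcal G$ with solutions $\zeta,\zeta'$, subtraction gives

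$$\sum x_i\{\gamma(v_i,x_i^T\zeta')-\gamma(v_i,x_i^T\zeta)\}=\sum x_i\{\gamma(v_i,x_i^T\zeta')-\gamma(v_i',x_i^T\zeta')\}.$$

The left side has norm at least $\|\zeta-\zeta'\|/(2K^3)$. The right side has norm at most $K\|v-v'\|$. Hence $\zeta$ is $2K^4$-Lipschitz on $\mathcal G$. By Kirszbraun's theorem (Federer (1969), 2.10.43), it extends to $\mathbb R^n$ with the same constant. Taking the odd part of the extension keeps that constant and the values on $\mathcal G$.

*Step 3: returning to the original equation.* Define the open set

$$\mathcal U=\{v\in\mathcal G:\ \max_i|x_i^T\zeta(v)|<t_0\},$$

and let $A=\{\bar e\in\mathcal U\}$. By Step 1, this event depends only on $e$. By (3.9), the inequality $e^{-1/z}\le z$ and $\sum h_i=k$,

$$\sum_iP\{|x_i^T\zeta(\bar e)|\ge t_0\}\le2\sum_{h_i>0}e^{-1/(Ch_i)}\le4Ck\,e^{-1/(2Ch)}.$$

With (3.10), this gives $P(A^c)\le C\pi$ after enlarging $C$.

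On $\mathcal U$ the truncation $\kappa$ is inactive, and (3.3) holds with $L=2K^4$. By Step 1, $\zeta(\bar e)$ solves (2.2) on $A$. The observations with $|e_i|<t_0$ then have residuals in $(-1/K,1/K)$, and their $x_i$ span $\mathbb R^k$. The original convex objective is therefore strictly convex near $\zeta(\bar e)$, so this is its only minimizer. Thus $R=f(\bar e)$ on $A$, and Lemma 1 applied to $\bar e$ completes the proof. □

**4. An inequality for the determinant weights.** Let $k<r<n$, and put

$$p=\frac{r-k}{n-k},\qquad q=1-p,\qquad G=X^TX,\qquad G_s=X_s^TX_s.$$

Let $I_i$ be the indicator of $i\in s$, and let $h_{s,i}=I_ix_i^TG_s^{-1}x_i$ be the leverage within the subset. We first collect some known facts. Parts (ii) and (iii) below are Theorem 1 and a consequence of Lemma 2 in Wu (1986). For the two-stage description, see Dereziński, Warmuth and Hsu (2022).

**LEMMA 2.** *Draw a set $B$ of size $k$ with probability $|X_B|^2/|G|$, and add a simple random sample of $r-k$ of the other indices. The resulting set $s$ has probability $w_s$. Moreover, for every $z\in\mathbb R^n$:*

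(i) $P_*(i\in B)=E_*h_{s,i}=h_i$ *and* $E_*I_i=p+qh_i$;

(ii) $E_*G_s^{-1}X_s^Tz_s=G^{-1}X^Tz$;

(iii) $E_*G_s^{-1}\preceq p^{-1}G^{-1}$;

(iv) $E_*\mathrm{RSS}_s(z)=p\,\mathrm{RSS}(z)$, *where these are the residual sums of squares of $z_s$ on $X_s$ and of $z$ on $X$.*

**PROOF.** The Binet–Cauchy formula gives $\sum_{B\subset s}|X_B|^2=|G_s|$, which proves the first assertion. It also gives

$$P_*(i\notin B)=|G-x_ix_i^T|/|G|=1-h_i.$$

Given $s$, the set $B$ has probability $|X_B|^2/|G_s|$. Hence $P_*(i\in B\mid s)=h_{s,i}$, and (i) follows.

For (iii), Wu's Lemma 2 states that

$$\sum_s\operatorname{adj}G_s=\binom{n-k+1}{r-k+1}\operatorname{adj}G.$$

The singular subsets contribute nonnegative definite terms. Dropping them gives

$$E_*G_s^{-1}\preceq\frac{n-k+1}{r-k+1}G^{-1}\preceq p^{-1}G^{-1}.$$

For (iv), the Gram determinant of $[X_s,z_s]$ is $|G_s|\mathrm{RSS}_s(z)$, and it vanishes when $G_s$ is singular. By the Binet–Cauchy formula, its sum over $s$ is $\binom{n-k-1}{r-k-1}|G|\mathrm{RSS}(z)$. Now divide by $\binom{n-k}{r-k}|G|$. □

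The next result bounds the error made in estimating the total $X^Tz$ from a subset. The error is measured in the metric $G_s^{-1}$ of that same subset, however nearly singular $G_s$ may be.

**THEOREM 2.** *For any design and any $z\in\mathbb R^n$, the vector $g_s=p^{-1}X_s^Tz_s-X^Tz$ satisfies*

$$E_*\,g_s^TG_s^{-1}g_s\le\frac q{p^2}\sum h_iz_i^2. \tag{4.1}$$

**PROOF.** Put $t=X^Tz$ and $S=t^TG^{-1}t=\|z\|^2-\mathrm{RSS}(z)$. Then

$$g_s^TG_s^{-1}g_s=p^{-2}\{\|z_s\|^2-\mathrm{RSS}_s(z)\}-2p^{-1}t^TG_s^{-1}X_s^Tz_s+t^TG_s^{-1}t.$$

By Lemma 2(i) and (iv), the first term has expectation $S/p+qp^{-2}\sum h_iz_i^2$. By (ii), the second has expectation $-2S/p$. By (iii), the third has expectation at most $S/p$. The terms in $S$ cancel. □

From now on, assume that for some $\varepsilon>0$,

$$\varepsilon\le p\le1-\varepsilon, \tag{4.2}$$

and let $C$ depend on $K$ and $\varepsilon$. Wu's choice $r\approx(n+k-1)/2$ has $p\approx1/2$. Let $a^s$ equal $X_s(X_s^T\Lambda_sX_s)^{-1}c$ on $s$ and zero elsewhere. It is the vector (3.2) for the subset design.

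**COROLLARY 1.** *Under* (3.1) *and* (4.2),

$$E_*\sum(a_i^s-I_ia_i/p)^2\le C\sum a_i^2h_i, \tag{4.3}$$

$$E_*\sum(a_i^s)^2h_{s,i}^{1/3}\le C\sum a_i^2h_i^{1/3}. \tag{4.4}$$

**PROOF.** Take $z=\Lambda a$, so that $X^Tz=c$. The restriction of $a$ to $s$ lies in the column space of $X_s$. Hence the restriction of $a^s-a/p$ to $s$ equals

$$-X_s(X_s^T\Lambda_sX_s)^{-1}g_s.$$

Its squared norm is at most $(\min\lambda_i)^{-2}g_s^TG_s^{-1}g_s$, so (4.1) gives (4.3).

Since $h_{s,i}\le1$, the sum on the left of (4.4) is at most

$$2\sum(a_i^s-I_ia_i/p)^2+2p^{-2}\sum a_i^2h_{s,i}^{1/3}.$$

Finally, $E_*h_{s,i}^{1/3}\le h_i^{1/3}$ by Lemma 2(i) and Jensen's inequality. □

**5. Consistency of the weighted jackknife histogram.** The design enters the main bound through the average leverage seen by the contrast,

$$\eta=\sum a_i^2h_i\Big/\sum a_i^2\ \le\ h. \tag{5.1}$$

**THEOREM 3.** *Assume* (4.2) *and one of* (A), (B), (C). *There is a constant $C$, depending only on $K$ and $\varepsilon$, for which the following holds. Put $\delta=\eta^{1/3}$ under* (A) *or* (B), *and $\delta=\eta^{1/3}+k\exp\{-1/(Ch)\}$ under* (C). *Then, for all $n$, $k$, $X$ and $c$,*

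$$\sup_t|P(\hat\theta-\theta\le t)-\Phi(t/\tau)|+E\sup_t|J(t)-\Phi(t/\tau)|\le C\delta^{1/3}. \tag{5.2}$$

*Under* (A) *or* (B), *also*

$$E\big(v_{J,r}^{1/2}/\tau-1\big)^2\le C\delta. \tag{5.3}$$

Under (A) and (B), the bound can be small even though some leverages equal one.

**PROOF.** Scale $c$ so that $\|a\|=1$. Then $C^{-1}\le\tau\le C$. We may assume $\delta\le1$. Since $a$ lies in the column space of $X$, we have $a_i^2\le h_i$. Consequently

$$\sum a_i^4\le\eta,\qquad \sum|a_i|^3\le\eta^{1/2},\qquad \sum a_i^2h_i^{1/3}\le\eta^{1/3}. \tag{5.4}$$

We also have

$$(n-k)^{-1}\le8\eta. \tag{5.5}$$

This is trivial if $\eta>1/4$. Otherwise, the indices with $h_i\le2\eta$ carry at least half of $\sum a_i^2$, so there are at least $1/(4\eta)$ of them. Each contributes at least $1/2$ to $\sum(1-h_i)=n-k$.

*Step 1: the sampling distribution.* By (3.1), (5.4) and the Berry–Esseen theorem, $\sum a_i\psi(e_i)$ is within $C\eta^{1/2}$ of $N(0,\tau^2)$ in Kolmogorov distance. Theorem 1 gives $P(|R|>x)\le C\delta+C\delta/x^2$. A shift by $x$ changes $\Phi(\cdot/\tau)$ by at most $Cx$. Taking $x=\delta^{1/3}$ bounds the first term of (5.2).

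*Step 2: a coupling.* We adapt the coupling of Hájek (1960). Draw $B$ as in Lemma 2, and independently draw uniform variables $U_1,\ldots,U_n$. Form $s$ by adding to $B$ the $r-k$ indices outside $B$ with the smallest $U_i$. Put $T_i=1\{U_i\le p\}$.

Outside $B$, the sequences $I_i$ and $T_i$ differ in $|N-(r-k)|$ places, where $N$ is binomial $(n-k,p)$. Given $B$, these indices are exchangeable. Hence

$$P_*(I_i\ne T_i)\le h_i+(n-k)^{-1/2}. \tag{5.6}$$

*Step 3: the subset remainder.* Let $R_s=\hat\theta_s-\theta-\sum a_i^s\psi(e_i)$. The subset is independent of the errors, so Theorem 1 applies to the design $X_s$, given $s$. We claim that there is an event $\Omega$, in the joint space of errors and resampling variables, with

$$EP_*(\Omega^c)\le C\delta,\qquad EE_*\{(R^2+R_s^2)1_\Omega\}\le C\delta. \tag{5.7}$$

Under (A) and (B), take $\Omega$ to be the whole space and use Theorem 1(i), (4.4) and (5.4).

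Under (C), observe that $s$ contains $\{i:U_i\le p/2\}$ unless a binomial $(n-k,p/2)$ variable exceeds $p(n-k)$. By Chebyshev's inequality and (5.5), this exception has probability at most $C\eta$. By (3.7), the event

$$\mathcal S=\{G_s\succeq(p/4)G\}$$

therefore fails with probability at most $C\eta+k\exp\{-p/(16h)\}$. On $\mathcal S$ we have $\max_ih_{s,i}\le4h/p$ and $\|a^s\|\le C$. Let $\Omega$ be the intersection of $\mathcal S$ with the events supplied by Theorem 1(ii) for $X$ and for $X_s$. Then (4.4) gives (5.7), once the constant in $\delta$ is large enough.

*Step 4: reduction to independent indicators.* Define

$$W=(pq)^{-1/2}\sum(T_i-p)a_i\psi(e_i).$$

Then

$$\begin{aligned}\hat\theta_s-\hat\theta={}&(q/p)^{1/2}W+R_s-R\\&+\sum(a_i^s-I_ia_i/p)\psi(e_i)+p^{-1}\sum(I_i-T_i)a_i\psi(e_i).\end{aligned}$$

The $\psi(e_i)$ are independent, have mean zero, and are independent of the resampling variables. By (4.3), the first sum on the second line has mean square at most $C\eta$. By (5.5) and (5.6), the second has mean square at most $C\eta^{1/2}$. Moreover $EE_*W^2=\tau^2$, and

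$$\xi q/p=1+(r-k)^{-1}\le1+C\eta.$$

It follows that $Q=\xi^{1/2}(\hat\theta_s-\hat\theta)-W$ satisfies

$$EE_*(Q^21_\Omega)\le C\delta. \tag{5.8}$$

*Step 5: the conditional distribution.* Given the errors, $W$ is a sum of independent centered variables with total variance $\hat\tau^2=\sum a_i^2\psi(e_i)^2$. By (5.4),

$$E(\hat\tau^2-\tau^2)^2\le C\eta. \tag{5.9}$$

In particular, $\hat\tau^2\ge\tau^2/2$ except with probability $C\eta$. On that event, the Berry–Esseen theorem gives

$$\sup_t|P_*(W\le t)-\Phi(t/\tau)|\le C\sum|a_i\psi(e_i)|^3+C|\hat\tau^2-\tau^2|.$$

The left side therefore has expectation at most $C\eta^{1/2}$. For any $x>0$,

$$\sup_t|J(t)-\Phi(t/\tau)|\le\sup_t|P_*(W\le t)-\Phi(t/\tau)|+Cx+P_*(|Q|>x).$$

Take expectations, use (5.7) and (5.8), and put $x=\delta^{1/3}$. This proves (5.2).

Finally, Minkowski's inequality gives $|v_{J,r}^{1/2}-\hat\tau|\le(E_*Q^2)^{1/2}$. Under (A) and (B), $\Omega$ is the whole space, so (5.8) and (5.9) give (5.3). □

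**COROLLARY 2.** *Consider any sequence of designs and contrasts satisfying* (4.2), *with $K$ and $\varepsilon$ fixed and $h\to0$. Assume* (A) *or* (B), *or assume* (C) *and $h\log k\le c_0$, where $c_0=c_0(K,\varepsilon)>0$. Then $(\hat\theta-\theta)/\tau$ converges in distribution to $N(0,1)$, and*

$$\sup_t|J(t)-P(\hat\theta-\theta\le t)|\to0\quad\text{in probability}. \tag{5.10}$$

*For fixed $0<\alpha<1/2$, the interval* (2.5) *has coverage tending to $1-2\alpha$ and length $2\Phi^{-1}(1-\alpha)\tau\{1+o_p(1)\}$.*

**PROOF.** Take $c_0=1/(2C)$, so that $\delta\to0$ in every case. Theorem 3 gives the first two assertions. It also gives $J^{-1}(u)/\tau\to\Phi^{-1}(u)$ in probability for each $0<u<1$, and the last assertion follows. □

**6. Sharpness of the design conditions.** We call an estimator of the sampling distribution *consistent* if it satisfies (5.10) in place of $J$. We first show that $h\to0$ is needed by every method, for every sequence of designs.

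**THEOREM 4.** *Let $\psi$ be as in* (B); *this includes least squares. Suppose $h$ does not tend to zero along a sequence of designs. Then there are contrasts and two arrays of independent centered normal errors, with variances bounded away from zero and infinity, such that no estimator of the sampling distribution is consistent under both.*

**PROOF.** Pass to a subsequence on which $h_i\ge h_0>0$ for some $i=i(n)$. Take $c=x_i$ and $\beta=0$.

Under $P_0$, let all errors be standard normal. By (3.8) and the Gaussian Poincaré inequality, $E_0\hat\theta^2\le K^4$. Hence $P_0(|\hat\theta|<2K^2)\ge3/4$.

Under $P_1$, change the variance of $e_i$ to $M^2\ge1$. By (3.8), $\hat\theta$ increases in $e_i$ at rate at least $h_0/K^2$. Conditioning on the other errors gives

$$P_1(|\hat\theta|\le2K^2)\le\frac{4K^4}{h_0M\sqrt{2\pi}}\le\frac14$$

for a large fixed $M$. The two sampling distributions are thus at least $1/4$ apart in Kolmogorov distance. But $dP_0/dP_1\le M$. An estimator that approaches the second distribution under $P_1$ therefore also approaches it under $P_0$. □

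Under (C) there is a further obstruction. A bounded-influence loss is occasionally flat in some direction. With enough parameters, these flat directions combine to give one observation full control of a contrast.

**THEOREM 5.** *Let $\psi$ and an error distribution $F$ satisfy* (C), *and let $F$ have finite variance. There is a sequence of designs with*

$$h\sim k/n\to0,\qquad k\asymp n/\log n,\qquad h\log k=O(1),$$

*each containing a row $x_0$ with the following property. Suppose the other errors have distribution $F$, and $e_0$ has any fixed distribution. Then, with probability tending to one, every solution of* (2.2) *satisfies $x_0^T\hat\beta=y_0$.*

*In particular, for $\theta=x_0^T\beta$ and i.i.d. errors from a nonnormal $F$, the estimator $\hat\theta$ is neither consistent nor asymptotically normal. No estimator of its sampling distribution is consistent both when $e_0\sim N(0,1)$ and when $e_0\sim N(0,4)$.*

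**PROOF.** Let $\omega$ be the probability that $F$ gives to $(b+1/2,\infty)$, so that $0<\omega\le1/2$. Let $T\to\infty$ through even values, and put $k=\lceil\omega^{-3T}\rceil$. Take a one-way layout with one extra observation:

$$y_{jt}=\beta_j+e_{jt}\quad(j\le k,\ t\le T),\qquad y_0=k^{-1/2}\sum_j\beta_j+e_0.$$

All rows have unit length and $X^TX\succeq TI$. Hence $k/n\le h\le1/T$, with $n=kT+1$. This gives the stated orders. Take $\beta=0$.

Let $[m_j^-,m_j^+]$ be the set of minimizers of $\sum_t\rho(e_{jt}-\mu)$. These intervals are i.i.d., and by symmetry $m_j^-$ is distributed as $-m_j^+$. Each lies within the range of its group's errors, so $E(m_j^\pm)^2=O(T)$.

With probability at least $\omega^T$, half the errors in a group exceed $b+1/2$ and the other half are below $-b-1/2$. The scores then cancel for all $|\mu|\le1/2$, so $m_j^+-m_j^-\ge1$. Therefore

$$Em_j^+=\tfrac12E(m_j^+-m_j^-)\ge\omega^T/2.$$

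It follows that $k^{-1/2}\sum m_j^+$ has mean at least $\omega^{-T/2}/2$ and standard deviation $O(T^{1/2})$. It tends to $+\infty$ in probability. Likewise $k^{-1/2}\sum m_j^-$ tends to $-\infty$.

With probability tending to one, we can thus choose $\mu_j\in[m_j^-,m_j^+]$ with $k^{-1/2}\sum\mu_j=y_0$. This choice minimizes the loss of every group and of the extra observation simultaneously. Every global minimizer must then do the same. Since $\rho$ is minimized only at zero, $x_0^T\hat\beta=y_0$.

Hence $\hat\theta-\theta=e_0$ with probability tending to one, which proves the assertions about $\hat\theta$. The two normal laws for $e_0$ give different limiting distributions, while the density of the data under the first is at most twice that under the second. The last assertion follows as in Theorem 4. □

The determinant weights also cannot be omitted from Corollary 2. Take the one-way layout with $k=3^T$ groups of size $T$, let $\theta=\sum\beta_j$, and let $r/n\to1/2$. A uniformly chosen subset misses a given group with probability $\{1/2+o(1)\}^T$. A bootstrap sample of pairs misses it with probability $\{e^{-1}+o(1)\}^T$. In both cases the expected number of missed groups diverges, and the events for different groups are negatively correlated. By Chebyshev's inequality, $\theta$ is unidentified in a proportion of the resamples tending to one. Yet $h=1/T\to0$, so the weighted histogram is consistent under (A) or (B).

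**7. Concluding remarks and further questions.** Under (A) and (B), the weighted jackknife is consistent for all contrasts on every design sequence on which any method can be. Under (C), it works in balanced designs up to $k$ of order $n/\log n$, where the M-estimator itself can break down. The weights need not be adapted to the loss or to the error distributions: $|X_s^TX_s|$ serves even when the $\lambda_i$ and $\sigma_i^2$ vary with $i$.

Several matters are not settled here.

1. Symmetry is used to remove the mean of the remainder. Without it, a bias can appear at much smaller dimensions (Huber (1973)). How far can Wu's jackknife bias correction extend the range in that case?
2. The bound (5.2) is uninformative when $\eta$ is not small, and its exponent is not claimed to be optimal. What is the correct rate, and how does it depend on $r$ when $p$ approaches 0 or 1?
3. We have treated linear contrasts and a fixed scale. Estimated scales, least absolute deviations, nonlinear parameters, generalized linear models and correlated errors are outside our assumptions.
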